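# LOWER BOUNDS FOR THE SQUARE ERROR OF BOX SPLINE DENSITY ESTIMATORS OVER ALL DIRECTION SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a density in $W_2^2(\mathbb R^d)$ we minimize the asymptotic mean integrated square error of Dziedziul's box spline estimators over all fixed direction sets. Asymptotically in the sample size, they need $L_d$ times as many observations as the Epanechnikov estimator, where $L_d$ does not depend on the density. We prove that $L_1=125/(72\sqrt3)$ and $1.097<\lim L_d^{1/d}<1.105$. An exponential loss persists for every kernel that is a convolution of one-dimensional probability measures with finite variance.

*Key words and phrases:* density estimators, box spline, efficiency, cube slicing, Rényi entropy.

## 1. Introduction

Dziedziul [5] proved Hall's central limit theorem [7] for box spline density estimators, which generalize the spline estimators of Ciesielski [4]. Such an estimator $f_{h,n}$ is built from two sets $V_1,V_2$ of integer directions. Under the smoothness assumptions of [5],
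$$E\|f_{h,n}-f\|_2^2\sim\frac{A_1(V_1,V_2)}{nh^d}+h^4C(V_1,V_2,f),$$
and for undersmoothing bandwidths the variance of the limit law is $2A_2(V_1,V_2)\int f^2$. The constants $A_1,A_2$ are lattice sums of box splines. The number, lengths and orientations of the directions are all free, so one may ask how much a good choice can gain.

The natural benchmark is the Epanechnikov kernel, proportional to $(1-|x|^2)_+$ (see [6], [17]). Among probability densities $k$, its affine images minimize
$$\mathcal E(k)=\|k\|_2^2\sqrt{\det(12\operatorname{Cov}k)},$$
a quantity proportional to the sample size needed for a given small error. The minimum is
$$\varepsilon_d=\frac{2(d+2)}{d+4}\,\Gamma\Big(\frac d2+1\Big)\Big(\frac{12}{\pi(d+4)}\Big)^{d/2},\qquad \varepsilon_d^{1/d}\to\sqrt{\frac6{\pi e}}=0.8382\ldots \tag{1}$$

We answer two questions.

(i) How close to this benchmark can box spline estimators come? For $d=1$ the best ones need $0.23\%$ more observations. For large $d$ they need about $1.10^d$ times as many. We prove a lower bound for all direction sets and nearly attain it with random directions.

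(ii) Can the loss be removed by replacing the uniform distributions along the directions by other distributions? It cannot: a factor $(1.033\ldots+o(1))^d$ always remains.

The efficiencies of particular kernels, such as Gaussian and tensor product kernels, are classical [17]. Our problem is to control all projections of all cubes at once. Since $\|B_V\|_2^2$ is proportional to the volume of a central section of a cube, Vaaler's theorem [15] gives $\mathcal E(B_V)\ge2^{-d/2}$. This is weaker than (1), and we know of no earlier bound better than (1).

For $d=1$ the problem is to maximize the Rényi entropy of order 2 of a weighted sum of uniform variables with given variance. Ball's theorem [1] gives the minimum, and orders below 1 are studied in [3]. For the Shannon entropy, equal weights are optimal; see [16], which completes work of Pang. For order 2 we find that the optimum has just two weights, in the ratio $2:1$.

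The lower bounds use Kanter's method [8] of replacing factors one at a time by Gaussians, which also underlies [15] and [12]. For box splines we strengthen it by using positive definiteness together with unimodality. The passage from real to integer directions uses fine binning, as in Scott's averaged shifted histogram [14].

EXAMPLE 1.1. For the bivariate linear estimator of [5], $V_1$ gives the hat function and $V_2$ the unit square. By (9) below it needs at least $3\pi\sqrt2/8>1.66$ times as many observations as the Epanechnikov estimator. Smoothing a much finer histogram with the same hat function brings this factor arbitrarily close to $3\pi\sqrt3/16<1.021$.

Section 2 contains the statements. Section 3 reduces the risk to an $L^2$ norm of a box spline, and Section 4 contains the proofs of the theorems.

## 2. Main theorems

Let $V$ be a real $d\times s$ matrix of rank $d$ with nonzero columns $v_1,\dots,v_s$. The *box spline* $B_V$ is the density of $\sum u_jv_j$, where the $u_j$ are independent and uniform on $[0,1]$. Its mean is $c_V=\frac12\sum v_j$ and its covariance is $VV^T/12$. Put
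$$\kappa_d=\inf_V\mathcal E(B_V)=\inf_V\|B_V\|_2^2\sqrt{\det VV^T},\qquad L_d=\kappa_d/\varepsilon_d,$$
where $s$ is unrestricted. Note that $\mathcal E$ is affine invariant.

We write $V\cup W$ for the concatenation of columns and $I$ for the $d\times d$ identity matrix. We call $V$ *admissible* if its entries are integers. In that case $\sum_{\alpha\in\mathbb Z^d}B_V(\cdot-\alpha)=1$ a.e. [2].

For admissible $V_1,V_2$ let $Y=V_1\cup(-V_2)$ and $U_j=V_j\cup(-V_j)$. Given a sample $X_1,\dots,X_n$ from a density $f$, the estimator of [5] is
$$f_{h,n}(x)=\frac1n\sum_{j=1}^nQ_h(X_j,x),\qquad Q_h(y,x)=h^{-d}\sum_{\alpha\in\mathbb Z^d}B_{V_2}\Big(\frac yh-\alpha-c_Y\Big)B_{V_1}\Big(\frac xh-\alpha\Big).$$
The constants in Theorems 2.2 and 2.1 of [5] are, respectively,
$$A_1=\sum_\alpha B_{U_1}(\alpha)B_{U_2}(\alpha),\qquad A_2=\sum_{\delta_1,\delta_2,\delta_3}B_{U_1}(\delta_1)B_{U_1}(\delta_2)B_{U_2}(\delta_3)B_{U_2}(\delta_2-\delta_1+\delta_3),$$
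with sums over $\mathbb Z^d$. In the notation of [5], $\sigma_3^2=A_2\int f^2$.

Define
$$\mathcal R_{\rm box}(f)=\inf\ \liminf_{n\to\infty}\ n^{4/(d+4)}E\|f_{h_n,n}-f\|_2^2 .$$
The infimum is over all admissible $V_1,V_2$, not depending on $n$, and all sequences $h_n\to0$. Define $\mathcal R_{\rm Ep}(f)$ in the same way for Rosenblatt–Parzen estimators whose kernel is a fixed linear image of the Epanechnikov kernel.

THEOREM 2.1. *For every density $f\in W_2^2(\mathbb R^d)$ we have $0<\mathcal R_{\rm Ep}(f)<\infty$ and*
$$\mathcal R_{\rm box}(f)=L_d^{4/(d+4)}\,\mathcal R_{\rm Ep}(f).$$
*Moreover, $L_d\ge0.92^d/\varepsilon_d$ for all $d$, and*
$$L_1=\frac{125}{72\sqrt3}=1.0023\ldots,\qquad 1.097<\lim_{d\to\infty}L_d^{1/d}<1.105 .$$

Both risks decay like $n^{-4/(d+4)}$, so $L_d$ is the asymptotic ratio of the sample sizes that give equal errors. The numerical statements come from the next theorem.

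THEOREM 2.2. (a) *Every box spline in $\mathbb R^d$ satisfies*
$$\|B_V\|_2^2\sqrt{\det VV^T}\ge0.92^d .$$

(b) *The limit $\kappa=\lim\kappa_d^{1/d}$ exists and $0.92\le\kappa<0.9255$.*

(c) *$\kappa_1=5\sqrt5/12$. More precisely, if $a_1\ge\dots\ge a_s>0$ and $\sum a_j^2=1$, then*
$$\frac1\pi\int_{\mathbb R}\prod_{j=1}^s\Big(\frac{\sin a_ju}{a_ju}\Big)^2du\ge\frac{5\sqrt5}{12},$$
*with equality if and only if $s=2$ and $a_1=2a_2$.*

COROLLARY 2.1. *With infima over all admissible $V_1,V_2$,*
$$\inf A_1\sqrt{\det YY^T}=\kappa_d,\qquad 0.65^d\le\inf A_2\sqrt{\det YY^T}\le(2/3)^d .$$

THEOREM 2.3. *Let $\xi_1,\dots,\xi_s$ be independent real random variables with finite variances, and let $v_1,\dots,v_s\in\mathbb R^d$. If $\sum\xi_jv_j$ has a density $k$, then*
$$\|k\|_2^2\sqrt{\det\operatorname{Cov}k}\ge4^{-d}.$$
*Consequently, $\mathcal E(k)/\varepsilon_d\ge(\sqrt{2\pi e}/4+o(1))^d$ as $d\to\infty$, where $\sqrt{2\pi e}/4=1.033\ldots$*

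REMARKS. 1. Theorem 2.1 gives $L_{10}>1.39$, $L_{20}>2.7$ and $L_{50}>29$. At equal sample sizes, the ratio $\mathcal R_{\rm box}/\mathcal R_{\rm Ep}$ tends, as $d\to\infty$, to a limit between $1.45$ and $1.49$.

2. The constant $\mathcal R_{\rm box}(f)$ is approached by estimators with $V_2=I$ and $V_1\supset I\cup I\cup I$. These direction sets satisfy the assumptions of [5].

3. Nonnegative tensor product kernels satisfy $\mathcal E(k)\ge\varepsilon_1^d=(0.9295\ldots)^d$. By Theorem 2.2(b), suitable box splines beat all of them by an exponential factor for large $d$. They already do better for $d=3$, since $V=I\cup(1,1,1)^T$ gives $\mathcal E(B_V)=4/5<\varepsilon_1^3$.

4. We do not determine the exact value of $\kappa$, or of $\kappa_d$ for $d\ge2$, and we do not claim that the constant $4$ in Theorem 2.3 is optimal.

## 3. Box-spline operators

Let $\operatorname{sinc}u=\sin u/u$, $\Lambda(x)=(1-|x|)_+$ and $\hat f(t)=\int e^{-it\cdot x}f(x)\,dx$. Put
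$$\beta_V(t)=\prod_{v\in V}\operatorname{sinc}(v\cdot t/2),\qquad\text{so that}\qquad \hat B_V(t)=e^{-ic_V\cdot t}\beta_V(t).$$
If $T_1,\dots,T_s$ are independent with density $\Lambda$, then $\sum T_jv_j$ has density $B_{V\cup(-V)}$. This is the autocorrelation of $B_V$. It is continuous, and
$$\max B_{V\cup(-V)}=B_{V\cup(-V)}(0)=\|B_V\|_2^2=(2\pi)^{-d}\int\beta_V^2 . \tag{2}$$

For admissible $V$ let $P_V(\theta)=\sum_{l\in\mathbb Z^d}\beta_V^2(\theta+2\pi l)$. Its Fourier coefficients are the numbers $B_{V\cup(-V)}(\alpha)$, which are nonnegative and sum to $1$. Hence $P_V\le1$ and $P_I=1$ a.e.

LEMMA 3.1. *For admissible $V_1,V_2$ and $p=1,2$,*
$$A_p=(2\pi)^{-d}\int_{[-\pi,\pi]^d}(P_{V_1}P_{V_2})^p . \tag{3}$$
*In particular, $A_1\ge\|B_Y\|_2^2$ and $A_2\ge\|B_{Y\cup Y}\|_2^2$. If $V_2=I$, then $A_1=\|B_{V_1}\|_2^2$.*

*Proof.* Formula (3) is Parseval's identity, since the sequences $B_{U_j}(\alpha)$ are even. Keeping only the diagonal terms of the product gives
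$$(P_{V_1}P_{V_2})^p(\theta)\ge\sum_l\beta_Y^{2p}(\theta+2\pi l).$$
Now integrate and use (2). The last assertion follows from $P_I=1$. ∎

Let $Q_hf=Ef_{h,n}$ and, as in [5],
$$Kf=\frac1{24}\sum_{v\in Y}D_v^2f=\frac1{24}\operatorname{tr}(YY^T\nabla^2f),$$
where $\nabla^2f$ is the Hessian. The next lemma is a variant of [5, Theorem 2.2]. We prove it because we need it for all admissible sets and without the assumption $f\in W^2_\infty$.

LEMMA 3.2. *Let $f\in W_2^2$ be a density and let $h\to0$. Then*
$$E\|f_{h,n}-f\|_2^2\ge(1+o(1))\Big(\frac{A_1}{nh^d}+h^4\|Kf\|_2^2\Big). \tag{4}$$
*If $V_1\supset I\cup I\cup I$, then the two sides are asymptotically equal.*

*Proof.* We have
$$E\|f_{h,n}-f\|_2^2=\frac1n\Big(\int\|Q_h(y,\cdot)\|_2^2f(y)\,dy-\|Q_hf\|_2^2\Big)+\|Q_hf-f\|_2^2 .$$
The kernel $Q_h$ is nonnegative and has integral $1$ in each variable, so $\|Q_hf\|_2\le\|f\|_2$. Further, $\|Q_h(y,\cdot)\|_2^2=h^{-d}g(y/h)$, where
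$$g(u)=\sum_{\alpha,\alpha'}B_{U_1}(\alpha-\alpha')B_{V_2}(u-\alpha-c_Y)B_{V_2}(u-\alpha'-c_Y).$$
The function $g$ is bounded and $\mathbb Z^d$-periodic, with mean $A_1$. By Fejér's lemma [5, Lemma 4.2], $\int g(y/h)f(y)\,dy\to A_1$. Thus the variance term equals $(A_1+o(1))/(nh^d)$.

For the bias, Poisson summation gives $\widehat{Q_hf}(t)=\beta_{V_1}(ht)m_h(t)$ a.e., where
$$m_h(t)=\sum_{l\in\mathbb Z^d}e^{2\pi il\cdot c_{V_1}}\beta_{V_2}(ht+2\pi l)\hat f(t+2\pi l/h).$$
Let $\Omega=[-\pi/h,\pi/h]^d$ and write $m_h(t)=\beta_{V_2}(ht)\hat f(t)+r_h(t)$. The Cauchy–Schwarz inequality and $P_{V_2}\le1$ give
$$\|r_h\|_{L^2(\Omega)}\le\|\hat f\|_{L^2(\Omega^c)}=o(h^2).$$
Also, $h^{-2}(\beta_Y(ht)-1)$ tends to $-\frac1{24}t^TYY^Tt$ and is bounded in modulus by $C|t|^2$. By dominated convergence,
$$h^{-2}\mathbf 1_\Omega\,(\widehat{Q_hf}-\hat f)\to\widehat{Kf}\quad\text{in }L^2 .$$
We have $Kf\ne0$, because $YY^T$ is positive definite. This proves (4).

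If $V_1\supset I\cup I\cup I$, then
$$\sum_{l\ne0}\beta_{V_1}^2(\theta+2\pi l)\le\Big(\sum_{l\ne0}\beta_I^2(\theta+2\pi l)\Big)^3=(1-\beta_I^2(\theta))^3\le C|\theta|^6 .$$
The function $|m_h|$ is $(2\pi/h)\mathbb Z^d$-periodic, so
$$\int_{\Omega^c}|\widehat{Q_hf}|^2\le C\int_\Omega|ht|^6\big(|\hat f|^2+|r_h|^2\big)\,dt=o(h^4),$$
again by dominated convergence. Hence $h^{-2}\|Q_hf-f\|_2\to\|Kf\|_2$. ∎

LEMMA 3.3. *Let $W$ be a real matrix of rank $d$ with nonzero columns. For large integers $N$ let $W_N$ be obtained by rounding down the entries of $NW$, and take*
$$V_1=W_N\cup I\cup I\cup I,\qquad V_2=I .$$
*Then $N^{-2}YY^T\to WW^T$ and $\limsup_{N\to\infty}A_1\sqrt{\det YY^T}\le\mathcal E(B_W)$.*

*Proof.* We have $YY^T=W_NW_N^T+4I$, and
$$A_1=\|B_{V_1}\|_2^2\le\|B_{W_N}\|_2^2=N^{-d}\|B_{W_N/N}\|_2^2 .$$
It remains to see that $\|B_W\|_2^2$ is continuous in $W$. If $M$ is an invertible $d\times d$ submatrix of $W$, then $\|B_W\|_2^2=|\det M|^{-1}\|B_{M^{-1}W}\|_2^2$. Moreover $\beta_{M^{-1}W}^2\le\beta_I^2\in L^1$. Continuity follows from (2) by dominated convergence. ∎

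## 4. Proofs

We use Prékopa's theorem [13] that marginals and convolutions of log-concave functions are log-concave. Theorem 2.2 rests on three lemmas, one for each part. Put
$$\tau=0.92,\qquad\gamma(x)=\tau e^{-\pi\tau^2x^2}.$$
Thus $\gamma$ is the centred normal density with variance $(2\pi\tau^2)^{-1}$.

LEMMA 4.1. *Let $\psi:\mathbb R\to[0,\infty)$ be even, continuous, positive definite and nonincreasing on $[0,\infty)$. Then $\int\Lambda\psi\ge\int\gamma\psi$.*

*Proof.* We split $\Lambda-\gamma$ into a part with nonnegative Fourier transform and a part with nonnegative primitive on $[0,\infty)$. Let
$$\rho(x)=\frac1{400}\sum_{|j|\le5}b_{|j|}\Lambda(4x-j),\qquad(b_0,\dots,b_5)=(18,-16,12,-8,4,-1).$$
With $z=e^{iu/4}$,
$$\hat\rho(u)=\frac1{1600}\operatorname{sinc}^2(u/8)\,\big|1-2z+2z^2-2z^3+2z^4-z^5\big|^2\ge0,\qquad\hat\rho(0)=0 .$$
By Bochner's theorem, $\int\rho\psi\ge0$.

The function $\ell=\Lambda-\rho$ is even, has integral $1$ and vanishes for $|x|\ge3/2$. It is linear between the following knots.

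| $x$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ | $5/4$ | $3/2$ |
|---|---|---|---|---|---|---|---|
| $\ell(x)$ | $0.955$ | $0.79$ | $0.47$ | $0.27$ | $-0.01$ | $0.0025$ | $0$ |

Put $H(x)=\int_0^x(\ell-\gamma)$. Since $H(0)=H(\infty)=0$, integration by parts gives
$$\int(\ell-\gamma)\psi=2\int_0^\infty H\,d(-\psi).$$
So it suffices to prove that $H\ge0$ on $[0,\infty)$. The exponential series gives
$$\int_0^{1/4}\gamma<0.21788,\qquad\int_0^{1/2}\gamma<0.37556,$$
$$\gamma(1/2)<0.4733,\qquad\gamma(3/4)<0.21,\qquad\gamma(1.4)>0.004,\qquad\gamma(1.5)>0.002 .$$
The two corresponding integrals of $\ell$ are $0.218125$ and $0.375625$. Hence
$$H(1/4),\,H(1/2)>6\cdot10^{-5},\qquad H'(1/2)>-0.0033,\qquad H'(3/4)>0.06 . \tag{5}$$

*The interval $[0,1/4]$.* Here $\ell(x)=0.955-0.66x$. From $e^{-y}\le1-y+y^2/2$ we get $H(x)\ge xp(x)$, where
$$p(x)=0.035-0.33x+0.815x^2-0.651x^4 .$$
The polynomial $p$ is convex on this interval, $p(0.22)>0.0003$, and $0<p'(0.22)<0.0009$. Its tangent at $0.22$ is therefore positive on $[0,1/4]$, and so is $p$.

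*The interval $[1/4,1/2]$.* Here
$$H''=-1.28-\gamma'\le-1.28+\tau^2\sqrt{2\pi/e}<0.007 .$$
Thus $H$ lies at most $0.007\cdot(1/4)^2/8<5.5\cdot10^{-5}$ below its chord. By (5), $H>0$.

*The interval $[1/2,3/4]$.* The function $\gamma$ is convex for $x\ge0.44$, so $H'$ is concave on this interval. By (5), $H'(1/2+y)\ge-0.0033+y/4$ for $0\le y\le1/4$. Integrating, we obtain
$$H(1/2+y)\ge H(1/2)-2\cdot0.0033^2>0 .$$

*The half-line $[1,\infty)$.* We have $\ell\le0.0025$ on $[1,1.4]$, $\ell\le0.001$ on $[1.4,1.5]$, and $\ell=0$ afterwards. Hence $\ell\le\gamma$, and $H(x)=\int_x^\infty(\gamma-\ell)\ge0$.

*The interval $[3/4,1]$.* Here $H'$ is concave and positive at $3/4$. It changes sign at most once, from plus to minus. So $H$ attains its minimum at an endpoint, where it is nonnegative. ∎

The next lemma uses the standard device of averaging over the orthogonal group.

LEMMA 4.2. $\limsup_{m\to\infty}\kappa_{3m}^{1/m}<0.7926$.

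*Proof.* Let $d=3m$ and $s=4m$, with $m\ge2$. Let $V$ consist of the first $d$ rows of a Haar distributed orthogonal $s\times s$ matrix, so that $VV^T=I$.

For fixed $x\ne0$, the vector $Vx$ is the projection of a uniform point on the sphere of radius $|x|$. Its density is
$$C_m|x|^{-d}\big(1-|y|^2/|x|^2\big)^{(s-d-2)/2}\,\mathbf 1_{|y|<|x|}\le C_m|x|^{-d},\qquad C_m=\frac{\Gamma(2m)}{\pi^{3m/2}\,\Gamma(m/2)} .$$
Let $T=(T_1,\dots,T_s)$ be independent of $V$, and let $\omega_d$ be the volume of the unit ball. By (2),
$$\|B_V\|_2^2=\lim_{r\to0}\frac{P(|VT|\le r\mid V)}{\omega_dr^d}.$$
Fatou's lemma and Fubini's theorem give $\kappa_d\le E\|B_V\|_2^2\le C_mE|T|^{-d}$.

Now use $|T|^{-d}=\Gamma(d/2)^{-1}\int_0^\infty\lambda^{d/2-1}e^{-\lambda|T|^2}d\lambda$ and substitute $\lambda=y^{-2}$. We obtain
$$\kappa_{3m}\le\frac{2\,\Gamma(2m)}{\pi^{3m/2}\,\Gamma(m/2)\,\Gamma(3m/2)}\int_0^\infty F(y)^m\,\frac{dy}y,$$
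where
$$F(y)=yJ(y)^4,\qquad J(y)=\int_{\mathbb R}(1-y|z|)_+e^{-z^2}dz .$$
Since $J(y)\le\min(\sqrt\pi,1/y)$, the integral $\int F(y)\,dy/y$ is finite. Stirling's formula therefore yields
$$\limsup_{m\to\infty}\kappa_{3m}^{1/m}\le\frac{16}{3\sqrt3\,\pi^{3/2}}\sup F . \tag{6}$$

To bound $F$, write
$$J(y)=\sqrt\pi-y+2\int_{1/y}^\infty(yz-1)e^{-z^2}dz .$$
The last term lies between $0$ and $\frac12y^3e^{-1/y^2}$. Thus
$$\sqrt\pi-y\le J(y)\le\sqrt\pi-0.9999\,y\qquad(0<y\le3/8).$$
The maximum of $y(\sqrt\pi-y)^4$ on $[0,\sqrt\pi]$ is $F_0=\frac{256}{3125}\pi^{5/2}=1.4330\ldots$, attained at $\sqrt\pi/5<3/8$. It follows that
$$F\le F_0/0.9999\ \text{ on }(0,3/8],\qquad F(3/8)<1.431<F_0\le F(\sqrt\pi/5).$$
By Prékopa's theorem,
$$J(e^u)=2\int_{\mathbb R}(1-e^{u+w})_+\,e^{w-e^{2w}}dw$$
is log-concave in $u$. So is $F(e^u)$, and hence $F$ decreases on $[3/8,\infty)$. The right side of (6) is therefore at most
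$$\frac{4096\,\pi}{9375\sqrt3\cdot0.9999}<0.7926 .\qquad∎$$

The third lemma is a comparison of the type studied in [10]. The proof uses the spherical representation of [9].

LEMMA 4.3. *Let $b_1,\dots,b_q>0$ and $b^2=\sum b_j^2$. Then $E|\sum b_jT_j|\le b/3$, with equality only for $q=1$.*

*Proof.* Let $\eta,\eta'$ be independent and uniform on $[-1,1]$. A coordinate of a uniform point $\theta$ on the sphere $S^2$ has the law of $\eta$, and $T_j$ has the law of $(\eta+\eta')/2$. By rotation invariance, $\sum b_jT_j$ has the law of $(R\eta+R'\eta')/2$. Here $R,R'$ are independent copies of $|\sum b_j\theta_j|$, with the $\theta_j$ independent, and they are independent of $\eta,\eta'$. Note that $ER^2=b^2$.

The symmetric function $\mu(r,r')=E|r\eta+r'\eta'|$ equals $r/2+r'^2/(6r)$ for $r\ge r'$. For fixed $r'>0$, the function $y\mapsto\mu(\sqrt y,r')$ is $C^1$. It is linear for $y\le r'^2$, and for $y>r'^2$ its second derivative is $(r'^2-y)/(8y^{5/2})<0$. Two applications of Jensen's inequality give
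$$E\mu(R,R')\le E\mu(R,b)\le\mu(b,b)=2b/3 .$$
If $q\ge2$, then $P(R>b)>0$ and the second inequality is strict. ∎

*Proof of Theorem 2.2.* (a) Let $Z_1,\dots,Z_s$ have density $\gamma$, let $Z$ be a standard normal vector in $\mathbb R^d$, and take all variables independent. Fix $\delta>0$. For $0\le j\le s$, let $p_j$ be the density of
$$\delta Z+\sum_{i\le j}Z_iv_i+\sum_{i>j}T_iv_i .$$
For $j\ge1$, let $q_j$ be the density of the same sum with the term $Z_jv_j$ omitted.

The function $q_j$ is continuous, even and log-concave, and its Fourier transform is nonnegative and integrable. So $\psi(x)=q_j(xv_j)$ satisfies the assumptions of Lemma 4.1, and
$$p_{j-1}(0)=\int\Lambda\psi\ge\int\gamma\psi=p_j(0).$$
By (2) we also have $p_0(0)\le\|B_V\|_2^2$. Therefore
$$\|B_V\|_2^2\ge p_s(0)=\det\big(2\pi\delta^2I+\tau^{-2}VV^T\big)^{-1/2}.$$
Let $\delta\to0$.

(b) Block diagonal matrices show that $\kappa_{d+d'}\le\kappa_d\kappa_{d'}$, so the limit exists by Fekete's lemma. Part (a) gives $\kappa\ge0.92$. Lemma 4.2 gives $\kappa^3<0.7926<0.9255^3$.

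(c) Let $\mathcal I$ denote the left side of the inequality. By (2), $\mathcal I=\mathcal E(B_V)$ for $V=(a_1,\dots,a_s)$. Changing signs or rescaling $V$ does not affect $\mathcal E(B_V)$.

Suppose first that $a_1^2\le1/2$. By the product formula for the sine, $\log\operatorname{sinc}\sqrt y$ is concave on $[0,\pi^2)$, and it vanishes at $0$. Hence
$$\operatorname{sinc}(a_ju)\ge\operatorname{sinc}(u/\sqrt2)^{2a_j^2}\qquad(|u|<\sqrt2\,\pi).$$
Using $\int_{\mathbb R}\operatorname{sinc}^4=2\pi/3$ and $\operatorname{sinc}^4u\le u^{-4}$, we get
$$\mathcal I\ge\frac{\sqrt2}\pi\int_{-\pi}^\pi\operatorname{sinc}^4u\,du\ge\frac{2\sqrt2}3(1-\pi^{-4})>0.933>\frac{5\sqrt5}{12}.$$

Now suppose that $a_1^2>1/2$. Put $S=\sum_{j\ge2}a_jT_j$ and $r=\sqrt{1-a_1^2}/a_1\in[0,1)$. By (2) and Lemma 4.3,
$$\mathcal I=\frac1{a_1}E\Lambda\Big(\frac S{a_1}\Big)\ge\frac1{a_1}\Big(1-\frac{E|S|}{a_1}\Big)\ge\Big(1-\frac r3\Big)\sqrt{1+r^2}. \tag{7}$$
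Finally,
$$(3-r)^2(1+r^2)-\frac{125}{16}=\Big(r-\frac12\Big)^2\Big(r^2-5r+\frac{19}4\Big),$$
and the last factor is positive on $[0,1]$. This proves $\mathcal I\ge5\sqrt5/12$.

Equality forces $r=1/2$ and, by Lemma 4.3, $s=2$. Conversely, in that case $|S|\le a_1$ and (7) is an equality. ∎

*Proof of Corollary 2.1.* The first assertion follows from Lemmas 3.1 and 3.3. For the second, Lemma 3.1 and Theorem 2.2(a), applied to $Y\cup Y$, give
$$A_2\sqrt{\det YY^T}\ge(0.92/\sqrt2)^d>0.65^d .$$
Conversely, take $V_1=NI\cup I\cup I\cup I$ and $V_2=I$. Then $P_{V_1}\le P_{NI}$, so (3) and Parseval's identity give
$$A_2\le\Big(N^{-2}\sum_{j\in\mathbb Z}\Lambda(j/N)^2\Big)^d\sim\Big(\frac2{3N}\Big)^d .$$
Since $\det YY^T=(N^2+4)^d$, the upper bound follows on letting $N\to\infty$. ∎

*Proof of Theorem 2.3.* We may assume that $k\in L^2$, that $v_j\ne0$, and that each $\xi_j$ has mean $0$ and variance $1$. Then $\Sigma=\operatorname{Cov}k=\sum v_jv_j^T$ is nonsingular.

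We first recall the Mandelstam–Tamm inequality [11]. The function equal to $\cos\sqrt y$ on $[0,\pi^2]$ and to $-1$ afterwards is convex, and it lies below $\cos\sqrt y$. Jensen's inequality therefore gives
$$|Ee^{iu\xi_j}|\ge E\cos(u\xi_j)\ge\cos u\qquad(|u|\le\pi/2).$$
Put $\varphi(u)=\cos^2u\cdot\mathbf 1_{|u|\le\pi/2}$. By Plancherel's theorem,
$$\|k\|_2^2\ge(2\pi)^{-d}\int\prod_j\varphi(v_j\cdot t)\,dt . \tag{8}$$

Let $\varphi_0(u)=e^{-4u^2/\pi}$. Both $\varphi$ and $\varphi_0$ are even and log-concave, with integral $\pi/2$. The function $\log(\varphi/\varphi_0)(\sqrt y)$ is concave on $[0,\pi^2/4)$ and vanishes at $0$. So $\varphi-\varphi_0$ changes sign only once on $(0,\infty)$, from plus to minus. Hence $\int_0^x(\varphi-\varphi_0)\ge0$ for all $x\geq 0$. It follows that $\int\varphi w\ge\int\varphi_0w$ for every even $w\ge0$ that is nonincreasing on $[0,\infty)$.

Insert a factor $e^{-\delta|t|^2}$ in (8), and replace the factors $\varphi$ by $\varphi_0$ one at a time. At step $j$, the product of all the other factors is even, log-concave and integrable. Its marginal in the variable $v_j\cdot t$ is therefore a function $w$ as above, and the integral does not increase. Letting $\delta\to0$, we obtain
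$$\|k\|_2^2\ge(2\pi)^{-d}\int e^{-(4/\pi)\,t^T\Sigma t}\,dt=4^{-d}(\det\Sigma)^{-1/2}.$$
The last assertion follows from (1). ∎

*Proof of Theorem 2.1.* For a positive definite matrix $G$ put
$$b_f(G)=(\det G)^{-2/d}\,\big\|\tfrac1{24}\operatorname{tr}(G\nabla^2f)\big\|_2^2,\qquad b_f^*=\inf_Gb_f(G).$$
The function $b_f$ is continuous and is unchanged when $G$ is multiplied by a positive number.

If $G\neq0$ is positive semidefinite, then $t^TGt\ne0$ a.e., so $\operatorname{tr}(G\nabla^2f)\ne0$. By compactness there is $\delta>0$ such that, for all such $G$,
$$\|\operatorname{tr}(G\nabla^2f)\|_2\ge\delta\operatorname{tr}G\ge\delta d\,(\det G)^{1/d}.$$
Hence $b_f^*>0$.

For $a,b>0$ we have
$$\min_{h>0}\Big(\frac a{nh^d}+bh^4\Big)=D_d\,(a/n)^{4/(d+4)}\,b^{d/(d+4)},$$
where $D_d$ depends only on $d$. Lemma 3.2 now shows that, for every sequence $h_n\to0$,
$$\liminf_{n\to\infty}n^{4/(d+4)}E\|f_{h_n,n}-f\|_2^2\ge D_d\big(A_1\sqrt{\det YY^T}\big)^{4/(d+4)}\,b_f(YY^T)^{d/(d+4)}. \tag{9}$$
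If $V_1\supset I\cup I\cup I$, equality holds for the minimizing bandwidths.

By Lemma 3.1, $A_1\sqrt{\det YY^T}\ge\kappa_d$. Conversely, fix $G$ and a real matrix $W$ of rank $d$ with nonzero columns. A linear change of variables makes $WW^T=G$ without changing $\mathcal E(B_W)$. For the direction sets of Lemma 3.3 we then have
$$b_f(YY^T)\to b_f(G),\qquad\limsup_{N\to\infty}A_1\sqrt{\det YY^T}\le\mathcal E(B_W).$$
Taking infima over $W$ and $G$, we conclude that
$$\mathcal R_{\rm box}(f)=D_d\,\kappa_d^{4/(d+4)}\,(b_f^*)^{d/(d+4)}. \tag{10}$$

Now let $k\in L^2$ be a centred probability kernel with covariance $G/12$. By Plancherel's theorem and dominated convergence, the risk of the Rosenblatt–Parzen estimator with kernel $k$ is
$$(1+o(1))\Big(\frac{\|k\|_2^2}{nh^d}+h^4\big\|\tfrac1{24}\operatorname{tr}(G\nabla^2f)\big\|_2^2\Big).$$
Linear images of the Epanechnikov kernel realize every $G$, and all of them have $\mathcal E(k)=\varepsilon_d$. So $\mathcal R_{\rm Ep}(f)$ is given by (10) with $\varepsilon_d$ in place of $\kappa_d$. This proves the identity in the theorem.

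The remaining assertions follow from Theorem 2.2 and (1), since $\varepsilon_1=6\sqrt{15}/25$ and
$$0.92\sqrt{\pi e/6}>1.097,\qquad0.9255\sqrt{\pi e/6}<1.105 .\qquad∎$$
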